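# Monotonicity and sharp bounds for the curvature of beta and Dirichlet distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information geometry of beta distributions is known to be negatively curved. We show that its curvature is strictly decreasing in each of the two parameters and is everywhere greater than $-1/2$. This proves a conjecture of Le Brigant, Preston and Puechmorel. We then extend the bound to Dirichlet distributions: in every dimension, the sectional curvatures fill exactly the interval $(-1/2,0)$. As an application, we obtain a step size and a rate of convergence for the computation of Fréchet means that do not depend on the dimension.

## 1. Introduction

Information geometry turns a parametric family of probability distributions into a Riemannian manifold by means of the Fisher information. The curvature of this manifold matters as soon as distributions are averaged or clustered. An upper bound controls the uniqueness of the Fréchet mean, while a lower bound controls the size of the steps that can safely be taken to compute it.

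Le Brigant, Guigui, Rebbah and Puechmorel (2020) showed that the curvature $K(x,y)$ of the beta family is negative, and used this geometry to classify histograms of medical data. Negativity also appears in Le Brigant and Puechmorel (2019), together with the boundary limits of $K$ and a non-explicit lower bound. It was extended to Dirichlet distributions by Le Brigant, Preston and Puechmorel (2021). These last two works led to the conjecture that $K$ is decreasing in both variables and bounded below by $-1/2$; see Qi (2026, Conjecture 1.1).

Several partial results are available. Qi (2021) proved the lower bound on the diagonal $x=y$, and Qi (2026) proved that $x\mapsto K(x,x)$ is decreasing. Cortés Oyarce and Petrache (2026) bound the curvature of an exponential family by the skewness of its sufficient statistic. They point out that this skewness is unbounded for beta distributions, so that the conjecture remains open. To our knowledge, no explicit uniform lower bound is known for Dirichlet distributions with three or more parameters.

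In Section 2, we settle both parts of the conjecture and determine the range of the sectional curvature of the Dirichlet family in all dimensions. In Section 3, we apply this to the Fréchet mean. The proofs of the results of Section 2 are given in the appendices.

## 2. Curvature of the Fisher geometry

### 2.1 The Fisher information metric

Let $\psi$ be the digamma function. The Dirichlet manifold $\mathcal D_n$, $n\ge2$, is the parameter space $(0,\infty)^n$ with the Fisher metric

$$g=\sum_{i=1}^n\psi'(x_i)\,dx_i^2-\psi'(t)\,dt^2,\qquad t=x_1+\dots+x_n .$$

The beta manifold is $\mathcal D_2$. Following Le Brigant et al. (2021), we work with the functions

$$f=\frac1{\psi'},\qquad w=f',\qquad h=\frac f{f'}=-\frac{\psi'}{\psi''}.$$

A variable in subscript denotes evaluation, as in $h_x=h(x)$. For $n=2$ and $t=x+y$, the curvature is (Le Brigant et al., 2021, Section 4)

$$K(x,y)=-\frac{w_xw_yw_t\,E}{4D^2},\qquad D=f_t-f_x-f_y,\quad E=h_t-h_x-h_y. \tag{1}$$

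The ratio $\psi''^2/(\psi'\psi''')$ decreases strictly from $2/3$ to $1/2$ on $(0,\infty)$. This is due to Yang (2017, Theorem 2), and the two bounds to Alzer and Wells (1998). Equivalently, $h'$ increases strictly from $1/2$ to $1$. We set

$$V=1-h',\qquad X=\sqrt{2V},\qquad A=1-X^2=2h'-1,\qquad j=\frac{hh''}{V}.$$

Thus $X$ decreases from $1$ to $0$, and $A$ increases from $0$ to $1$. Moreover, $w'=wV/h>0$ and $(\log w')'=-A/h-h''/V<0$, so $w$ is increasing and concave.

The usual expansions of the polygamma functions give

$$f\sim x^2,\quad w\sim2x,\quad h=\tfrac x2+O(x^3)\qquad(x\to0),$$

$$f=x-\tfrac12+o(1),\quad w\to1,\quad h=x-\tfrac12+o(1)\qquad(x\to\infty).$$

In particular, $0<w<1$ and $x/2<h<xh'<x$. Both $f$ and $h$ are strictly convex and vanish at $0$, so $D,E>0$. By (1), $K(x,x)$ tends to $0$ as $x\to0$ and to $-1/2$ as $x\to\infty$.

### 2.2 Monotonicity for beta distributions

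Negativity of $K$ comes from the convexity of $h$. Our starting point is a quantitative form of this convexity.

**Proposition 1.** *On $(0,\infty)$,*

$$j\ \ge\ (1-X)\Big(2-\frac34X^2\Big). \tag{2}$$

Together with the facts of Section 2.1, this one-variable inequality is all that the next result requires.

**Theorem 1.** *The curvature of the beta manifold satisfies $\partial_xK<0$ and $\partial_yK<0$ at every point. Consequently,*

$$-\frac12<K(x,y)<0\qquad\text{for all }x,y>0,$$

*and both constants are optimal.*

The proof, in Appendix B, bounds $\partial_x\log(-K)$ from below by an expression involving only the points $x$ and $x+y$. Integrating (2) between these two points then reduces the problem to an algebraic inequality.

Monotonicity also gives the best upper bound on each quadrant $x\ge a$, $y\ge b$. For instance, the beta distributions with bounded density, i.e. those with $x,y\ge1$, satisfy $-1/2<K\le K(1,1)\approx-0.389$.

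### 2.3 Sharp bounds for Dirichlet distributions

The lower bound persists in higher dimension, for all tangent planes.

**Theorem 2.** *For every $n\ge2$, the set of sectional curvatures of $\mathcal D_n$, over all points and all tangent planes, is exactly $(-1/2,0)$.*

Negativity is due to Le Brigant et al. (2021), who realize $\mathcal D_n$ as a hypersurface of Minkowski space. In Appendix C, we compare the two largest principal curvatures of this hypersurface with the eigenvalues of a two-dimensional problem, which Theorem 1 controls.

## 3. Application to the Fréchet mean

The manifold $\mathcal D_n$ is a Hadamard manifold (Le Brigant et al., 2021). Given points $p_1,\dots,p_N$, the function $\mathcal F(p)=\frac1{2N}\sum_id_F(p,p_i)^2$, where $d_F$ is the geodesic distance, therefore has a unique minimizer $\bar p$. Le Brigant et al. (2020) compute it by the Karcher flow

$$\hat p_{k+1}=\exp_{\hat p_k}\big(-\tau\operatorname{grad}\mathcal F(\hat p_k)\big).$$

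Curvature bounds yield admissible step sizes $\tau$ by a standard argument; see Afsari, Tron and Vidal (2013). Theorem 2 makes the constant explicit.

**Corollary 1.** *Suppose that $d_F(p_i,p_{i'})\le\ell$ for all $i,i'$, where $\ell>0$, and let $\zeta=\sqrt2\,\ell\coth(\sqrt2\,\ell)$. If $\hat p_0=p_1$ and $0<\tau\le1/\zeta$, then*

$$d_F(\hat p_k,\bar p)^2\le(1-\tau)^k\ell^2 .$$

*Proof.* A point where $\mathcal F\le\ell^2/2$ is within distance $\ell$ of some $p_i$, hence within $2\ell$ of all of them. By Theorem 2 and the Hessian comparison theorem, $\operatorname{Hess}\mathcal F\le\zeta g$ at such points, and $\operatorname{Hess}\mathcal F\ge g$ everywhere.

We have $\mathcal F(\hat p_0)<\ell^2/2$. The upper Hessian bound shows that each step stays in this sublevel set and lowers $\mathcal F$ by at least $\frac\tau2|\operatorname{grad}\mathcal F|^2$. The lower Hessian bound gives

$$d_F(p,\bar p)^2\le2\big(\mathcal F(p)-\mathcal F(\bar p)\big)\le|\operatorname{grad}\mathcal F(p)|^2 .$$

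Each step thus multiplies $\mathcal F-\mathcal F(\bar p)$ by at most $1-\tau$, and the claim follows. ∎

## 4. Conclusion

We have shown that the curvature of the beta manifold decreases in each parameter, from $0$ to the value $-1/2$ of the univariate Gaussian model, and that the same two bounds are optimal for Dirichlet distributions in every dimension. Cluster means in these geometries can therefore be computed with a guaranteed rate that depends only on the diameter of the cluster. Whether monotonicity has an analogue for $n\ge3$ is left for future work.

## Appendix A. Proof of Proposition 1

### A.1 An identity

Let

$$P=x^2\psi',\qquad L=-x^3\psi''=2P-xP',\qquad T=(xP)'''=3P''+xP'''.$$

Then $hL=xP$, $L'=P'-xP''$ and $L''=-xP'''$. The series $L=2\sum_{k\ge0}x^3/(x+k)^3$ shows that $L'>0$.

Set $U=LX$ and $c=2(L-P)$, which is positive since $h<x$. Differentiating $hL=xP$ once and twice gives

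$$c^2-U^2=2x^2PP'', \tag{A.1}$$

$$Lh''=X^2P'+\big(3(x-h)-xX^2\big)P''+hT .$$

With $N=c/L$, we have $h/x=1-N/2$, $xP'/L=1-N$ and $2xhP''/L=N^2-X^2$. Multiplying the last display by $2h/L$ yields

$$\begin{aligned}X^2j&=X^2(2-N)(1-N)+\big(\tfrac32N-X^2\big)(N^2-X^2)+2x^2P^2T/L^3\\&=X^2(2-X)(1-X)+\tfrac32(N-X)^2(N+2X)+2x^2P^2T/L^3 .\end{aligned}$$

Therefore (2) is equivalent to $I_1+I_2\ge R$, where

$$I_1=\tfrac32(c-U)^2(c+2U)\ge0,\qquad I_2=2x^2P^2T,\qquad R=L^3X^3(1-X)\big(1-\tfrac34X\big).$$

### A.2 Bounds from Stirling's series

Put $s=1/(1+x)\in(0,1)$, so that $xs=1-s$. Define

$$\varepsilon(z)=\frac1z+\frac1{2z^2}+\frac1{6z^3}-\psi'(z),\qquad \varepsilon_k=(-1)^k\varepsilon^{(k)}(1+x).$$

The successive remainders of Stirling's series for $\log\Gamma$, taken with alternating signs, are completely monotonic (Alzer, 1997, Theorem 8). Hence

$$0\le\varepsilon_0\le\frac{s^5}{30},\qquad\frac{s^6-s^8}6\le\varepsilon_1\le\frac{s^6}6,\qquad\varepsilon_2\le s^7,\qquad\varepsilon_3\ge7s^8-12s^{10}.$$

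From $P=1+x^2\psi'(1+x)$, we obtain

$$\begin{aligned}
P&=x+\tfrac12+\tfrac16(s+s^2+s^3)-x^2\varepsilon_0,\\
P'&=1-\tfrac16(s^2+2s^3+3s^4)-2x\varepsilon_0+x^2\varepsilon_1,\\
P''&=\tfrac13s^3+s^4+2s^5-2\varepsilon_0+4x\varepsilon_1-x^2\varepsilon_2,\\
T&=10s^6-6\varepsilon_0+18x\varepsilon_1-9x^2\varepsilon_2+x^3\varepsilon_3,\\
L&=\bar L(s)-x^3\varepsilon_1\le\bar L(s),\qquad \bar L(s)=\tfrac1s+\tfrac12(s+s^2+s^3-s^4).
\end{aligned}$$

*Bounds on $P$.* We have $sP\ge p(s)-s^4(1-s)^2/30$, where $p(s)=1-s/2+(s^2+s^3+s^4)/6$. Since $p(3/5)=0.8176$, $p'(3/5)=0.024$ and $p''\ge1/3$, we get $p>0.8167$. Also $s^4(1-s)^2\le16/729$. This proves the first inequality below, and the second follows by substitution:

$$sP>0.815,\qquad 2(P-x)-sL\ge\tfrac s6(1-s)^2\big(2+3s+\tfrac{13}5s^2\big)>0. \tag{A.2}$$

*Bound on $I_2$.* The bounds on the $\varepsilon_k$ give $T\ge s^5\theta$, where

$$\theta=0.8+4s-3s^2+32s^3-36s^4+12s^5=8.35s+\big(s-\tfrac12\big)\theta_1,$$

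$$\theta_1=6s^2(1-s)(3-2s)-s^2+5.5s-1.6 .$$

For $s\ge1/2$, we have $\theta_1>0$ and so $\theta\ge8.35s$. For $s\le1/2$, the bound $s(1-s)(3-2s)\le\frac14+\frac8{27}$ gives $\theta_1\le9s-1.6$, and so $\theta-7.5s\ge9s^2-5.25s+0.8>0$. As $I_2\ge2(1-s)^2(sP)^2s\theta$, it follows that

$$I_2\ge9.9\,s^2(1-s)^2\quad(s\le\tfrac12),\qquad I_2\ge11.09\,s^2(1-s)^2\quad(s\ge\tfrac12). \tag{A.3}$$

*Bounds on $U$ and $I_1$ for $s\le1/2$.* Here $sP\ge1-s/2+s^2/6$, and

$$3P''/s^3\ge1+3s+s^2\big(\tfrac{29}5+(1-s)^2(2s-1)\big)\ge1+3s+4.8s^2+2s^3 .$$

The product of the last polynomial with $1-s$ is $1+2s+1.8s^2-2.8s^3-2s^4\ge1+1.95s$. Moreover, $(1+1.95s)(1-s/2+s^2/6)\ge1+s$. By (A.1),

$$c^2-U^2\ge\tfrac23(1-s^2).$$

On the other hand, since $s(\frac23-s)\le\frac19$ and $s(1-s)^2\le\frac4{27}$,

$$c\le1+\tfrac23(s+s^2+s^3)-s^4+\tfrac1{15}s^3(1-s)^2\le1+\tfrac23s+\tfrac45s^2 .$$

Combining the last two displays gives

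$$U^2\le\tfrac13+\tfrac43s+\tfrac72s^2. \tag{A.4}$$

As $U\le c$, we have $(c+2U)/(c+U)^2\ge3/(4c)$. Using $c\le1+16s/15$, we find

$$I_1\ge\frac{9(c^2-U^2)^2}{8c}\ge\frac{(1-s^2)^2}{2(1+16s/15)}\ge\frac12-\frac23s. \tag{A.5}$$

The last step amounts to $\frac4{15}-\frac{26}{45}s+s^3\ge0$, which follows from $s^3+\frac14\ge\frac34s$.

### A.3 Proof that $I_1+I_2\ge R$

*Case $s\le1/4$.* Here $U<1$ by (A.4), and $sL\le1.05$. Since $(1-X)(1-\frac34X)\le1/(1+\frac74X)$,

$$R\le\frac{U^2}{1/U+7/(4L)}\le\frac{\frac13+\frac43s+\frac72s^2}{1+\frac53s}\le\frac13+\frac65s .$$

By (A.3) and (A.5), $I_1+I_2-R\ge\frac16-\frac{28}{15}s+\frac{11}2s^2$. This quadratic has negative discriminant, so it is positive.

*Case $1/4\le s\le1/2$.* The maximum of $X(1-X)(1-\frac34X)$ on $[0,1]$ is attained at $(7-\sqrt{13})/9$ and is less than $0.17$. Also $L\le1/s+5s/6$. Hence

$$R\le0.17\Big(\frac13+\frac43s+\frac72s^2\Big)\Big(\frac1s+\frac56s\Big),\qquad I_1+I_2\ge\frac12-\frac23s+9.9s^2(1-s)^2 .$$

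On this interval the first bound is convex and the second is concave, so it suffices to compare them at the endpoints. At $s=1/4$ they are respectively below $0.634$ and above $0.681$. At $s=1/2$ they are below $0.771$ and above $0.785$.

*Case $1/2\le s\le5/7$.* The maximum of $X^3(1-X)(1-\frac34X)$ on $[0,1]$ is $4/81$, attained at $2/3$. Hence

$$R\le\tfrac4{81}\bar L(s)^3,\qquad I_2\ge11.09\,s^2(1-s)^2.$$

Again the first bound is convex, because $\bar L''=2s^{-3}+1+3s-6s^2\ge0$, and the second is concave. At $s=1/2$ they are respectively below $0.689$ and above $0.693$. At $s=5/7$ they are below $0.435$ and above $0.461$.

*Case $s\ge5/7$.* The maximum of $X^{5/2}(1-\frac34X)$ is attained at $20/21$ and is less than $0.26$. Since $1+X\ge2\sqrt X$, we get $R\le0.13L^3(1-X^2)$. By (A.1) and $xP''\le P'$,

$$L^2(1-X^2)=xP'(3L-2P)+2x^2PP''\le3xP'L .$$

Furthermore,

$$P'\le\tfrac16(1-s)\big(6+6s+5s^2+3s^3+(1-s)s^4\big)\le\tfrac{10}3s(1-s),$$

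because the convex polynomial $7-15s+5s^2+3s^3$ is nonpositive at $5/7$ and at $1$. Finally, $L$ increases with $x$, so $L\le\bar L(5/7)<2.065$. Therefore

$$R\le1.3L^2(1-s)^2<5.6(1-s)^2<11.09\,s^2(1-s)^2\le I_2 .\qquad∎$$

## Appendix B. Proof of Theorem 1

### B.1 Two lemmas

We first integrate (2). Let

$$\Phi(X)=1-\frac{X^2}{4-3X}=\frac{(1-X)(4+X)}{4-3X}.$$

**Lemma 1.** *The following four functions of $x$ are nonincreasing:*

$$\frac w{\Phi(X)},\qquad\frac{hX}{1-X},\qquad\frac{w\,(1+\frac95A)}A,\qquad\frac{h\,(1-A^2)}A .$$

*Proof.* From $w'/w=V/h$ and $V'=-jV/h$, we get

$$d\log w=-\frac{X\,dX}j=\frac{dA}{2j},\qquad d\log h=-\frac{(2-X^2)\,dX}{Xj}=\frac{(1+A)\,dA}{2(1-A)j}.$$

The four claims thus hold if $j$ is at least, respectively,

$$\frac{(1-X)(4+X)(4-3X)}{8-3X},\qquad(1-X)(2-X^2),\qquad\frac A2\Big(1+\frac95A\Big),\qquad\frac{A(1+A)^2}{2(1+A^2)} .$$

Let $J$ be the right-hand side of (2). Its differences with the first three expressions are

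$$\frac{X(1-X)(8-12X+9X^2)}{4(8-3X)},\qquad\frac{X^2(1-X)}4,\qquad\frac{(1-X)(3X-2)^2(2X+3)}{20},$$

all of which are nonnegative.

For the fourth, $X\le1-A/2$ gives $J=\frac{A(5+3A)}{4(1+X)}\ge\frac{A(5+3A)}{2(4-A)}$. It remains to observe that

$$(5+3A)(1+A^2)-(4-A)(1+A)^2=1-4A+3A^2+4A^3=(1-2A)^2+A^2(4A-1).$$

The middle expression is positive for $A\le1/4$, and the last one for $A\ge1/4$. ∎

The next lemma lets us eliminate the values taken at $y$.

**Lemma 2.** *For $x,y>0$ and $t=x+y$,*

$$(1-V_t)\,D\ \ge\ w_tE+h_x(w_t-w_x). \tag{B.1}$$

*Proof.* Since $f=hw$, we have $D=w_tE+h_x(w_t-w_x)+h_y(w_t-w_y)$. So (B.1) says that $h_y(w_t-w_y)\ge V_tD$. Exchanging $x$ and $y$, it suffices to prove that

$$G=h_x(w_t-w_x)/V_t-D\ge0 .$$

Let $r(z)=z/h(z)<2$. Then

$$-r'=\frac{rh'-1}h\le\frac Ah=\frac{A}{Vw}\,w'.$$

By the third claim of Lemma 1, $A/w$ is nondecreasing, hence so is $A/(Vw)$. Integrating from $x$ to $t$ gives

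$$r_x-r_t\le\frac{A_t}{V_tw_t}(w_t-w_x).$$

By concavity of $w$, we also have $w_t-w_y\le\frac xtw_t=\frac{h_xr_x}{h_tr_t}w_t$. Therefore

$$\begin{aligned}\partial_yG&=\frac{h_x}{h_t}\Big(w_t+\frac{j_t}{V_t}(w_t-w_x)\Big)-(w_t-w_y)\\&\ge\frac{h_x}{h_t}\Big(\frac{j_t}{V_t}(w_t-w_x)-w_t\frac{r_x-r_t}{r_t}\Big)\ \ge\ \frac{h_x(w_t-w_x)}{h_tV_t}\Big(j_t-\frac{A_t}{r_t}\Big).\end{aligned}$$

This is nonnegative, since $1/r\le h'=(1+A)/2$ and $j\ge\frac A2(1+\frac95A)$. As $G\to0$ when $y\to0$, the lemma follows. ∎

### B.2 Reduction to an algebraic inequality

By symmetry, it is enough to show that $Q=\partial_x\log(-K)$ is positive. Fix $x,y>0$. From now on, $X,A$ denote the values at $x$, and $Y,B$ the values of the same functions at $t=x+y$. Thus $0<Y<X<1$, $A=1-X^2$ and $B=1-Y^2$. By (1),

$$Q=\frac{X^2}{2h_x}+\frac{Y^2}{2h_t}+\frac{B-A}{2E}-\frac{2(w_t-w_x)}D .$$

Define positive numbers $q,m,S$ by

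$$q^2=X^2+Y^2\frac{h_x}{h_t},\qquad m=\frac{(B-A)h_x}E,\qquad S=\frac{B-A}{1-w_x/w_t}.$$

Then (B.1) reads $\frac12(1+B)D\ge h_x(w_t-w_x)(1+S/m)$. Hence

$$2h_xQ\ge\frac H{m+S},\qquad H=(m+q^2)(m+S)-2(1+B)m,$$

and it remains to prove that $H>0$.

### B.3 The case $q^2\le1-Y^2/3$

Here $Y<X<q<\min(1,2X)$. Setting $\Sigma=S+Y^2-(2-q)^2$ and completing the square, we find

$$H=\Big(m-q(2-q)+\frac{Y^2}2\Big)^2+\frac{Y^2}4\big(8q(1-q)-Y^2\big)+(m+q^2)\,\Sigma .$$

The middle term is nonnegative. Indeed, if $q\le7/8$ then $Y^2<q\le8q(1-q)$, and otherwise $Y^2\le3(1-q^2)\le6(1-q)\le8q(1-q)$. It therefore suffices to show that $\Sigma>0$.

The first claim of Lemma 1 gives $w_x/w_t\ge\Phi(X)/\Phi(Y)$, and so

$$S\ge\frac{(X+Y)(4-3X)(1-Y)(4+Y)}{4X+4Y-3XY}=(2-X)^2-Y^2+(1-X)\Big(X-\frac{3Y^2(4+X)}{4X+4Y-3XY}\Big).$$

The second claim gives $h_x/h_t\ge\frac{Y(1-X)}{X(1-Y)}$, and so

$$(2-X)^2-(2-q)^2=\frac{4-q-X}{q+X}\,(q^2-X^2)\ge\frac2{3X}\cdot\frac{Y^3(1-X)}{X(1-Y)} .$$

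Write $\nu=Y/X\in(0,1)$ and $z=1-Y$. Adding the two estimates yields

$$\frac\Sigma{X(1-X)}\ge1+\frac{2\nu^3}{3z}-\frac{3\nu(1+4\nu-z)}{1+4\nu+3z}=\frac{3(1+\nu)z^2+(1+\nu-12\nu^2+2\nu^3)z+\frac23\nu^3(1+4\nu)}{z(1+4\nu+3z)} .$$

Since $(1+\nu)(1+4\nu)\ge9\nu$, the arithmetic–geometric mean inequality bounds the sum of the first and last terms of the numerator from below by $2\sqrt{18}\,\nu^2z>8\nu^2z$. The numerator thus exceeds

$$z(1+\nu-4\nu^2+2\nu^3)=z(1-\nu)(1+2\nu-2\nu^2)>0 .$$

### B.4 The case $q^2>1-Y^2/3$

Here $q^2>(2+B)/3>B$. Let $\rho=A/B$. By convexity of $h$ and $x<2h_x$, we have $E\le xh'(t)-h_x\le Bh_x$. Together with the last two claims of Lemma 1, this gives

$$m\ge1-\rho,\qquad S\ge B\big(1+\tfrac95A\big)=B+\tfrac95\rho B^2,\qquad\frac{h_x}{h_t}\ge\rho(1-B^2).$$

The last inequality implies $q^2-1\ge\rho(1-2B-B^2+B^3)$. Since

$$H=(m-1)(m-B)+(q^2-1)(m+B)+(S-B)(m+q^2),$$

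we obtain

$$\frac H{m+B}\ge(m-1)\frac{m-B}{m+B}+\rho\Big(1-2B-B^2+B^3+\frac95B^2\,\frac{m+q^2}{m+B}\Big). \tag{B.2}$$

If $m\ge1$, the right-hand side is at least $\rho(1-2B+\frac45B^2+B^3)$. This is clearly positive for $B\le1/2$. It equals $\rho\big((1-B)^2+B^2(B-\frac15)\big)$, so it is also positive for $B\ge1/2$.

If $m<1$, we use

$$0<1-m\le\rho,\qquad\frac{m-B}{m+B}\le\frac{1-B}{1+B},\qquad\frac{m+q^2}{m+B}\ge\frac{1+q^2}{1+B}\ge\frac{5+B}{3(1+B)} .$$

The right-hand side of (B.2) is then at least

$$\frac\rho{1+B}\Big(B-1+(1+B)(1-2B-B^2+B^3)+\frac35B^2(5+B)\Big)=\frac{\rho B^3(B+\frac35)}{1+B}>0 .$$

Thus $H>0$ in all cases, which proves the monotonicity. The bounds and their optimality follow from the limits of $K(x,x)$ given in Section 2.1. ∎

## Appendix C. Proof of Theorem 2

### C.1 A lower bound on $D$

**Lemma 3.** *For all $x,y>0$, we have $w_xw_y\le3.7\,D(x,y)$.*

*Proof.* Let $u=x-f>0$ and $k=f/u$, so that $x=u(1+k)$. By (1),

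$$k'(x)=\frac{w_x(x-h_x)}{u_x^2}=-4\lim_{y\to\infty}K(x,y),$$

which is nondecreasing by Theorem 1. So $k$ is convex and vanishes at $0$, whence $k_{x+y}\ge k_x+k_y$. It follows that

$$D=u_x+u_y-\frac{x+y}{1+k_{x+y}}\ge\frac{u_xk_y+u_yk_x}{1+k_x+k_y}.$$

Next, $w<1$ and $w=f/h<2f/x=2k/(1+k)$. Using the first bound when $k\ge1$ and the second when $k\le1$ gives $w(\frac12+k)\le\frac32k$. Moreover, by (A.2),

$$\frac wu=\frac L{P(P-x)}\le\frac2{0.815}.$$

Therefore

$$w_xw_y(1+k_x+k_y)\le\tfrac32(w_yk_x+w_xk_y)\le\tfrac3{0.815}(u_yk_x+u_xk_y),$$

and $3/0.815<3.7$. ∎

### C.2 The Gauss equation

Fix a point with $x_1\ge\dots\ge x_n$. Write $f_i=f(x_i)$, and similarly $w_i$ and $h_i$. Let $t=\sum_ix_i$ and $D_n=f_t-\sum_if_i$. We use the following result of Le Brigant et al. (2021, Section 3.3). The quadratic form

$$b=\sum_i\frac{dx_i^2}{h_i}-\frac{dt^2}{h_t}$$

is positive definite, and the sectional curvature of a tangent plane $\Pi$ is

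$$K(\Pi)=-\frac1{4D_n}\,\frac{\det(b|_\Pi)}{\det(g|_\Pi)}<0. \tag{C.1}$$

Let $\lambda_1\ge\lambda_2>0$ be the two largest eigenvalues of $b$ relative to $g$. By the min–max principle, $K(\Pi)\ge-\lambda_1\lambda_2/(4D_n)$. We must therefore show that $\lambda_1\lambda_2<2D_n$. For $n=2$ this is Theorem 1, so assume $n\ge3$.

For a tangent vector $\xi$,

$$(b-\lambda g)(\xi)=\sum_i\frac{w_i-\lambda}{f_i}\,\xi_i^2-\frac{w_t-\lambda}{f_t}\Big(\sum_i\xi_i\Big)^2. \tag{C.2}$$

For $\lambda=w_1$, this form is nonpositive. For $\lambda=w_2$, it is nonpositive on the hyperplane $\xi_1=0$. Hence $\lambda_1\le w_1$ and $\lambda_2\le w_2$.

### C.3 Reduction to two dimensions

Let $x_0=x_1+x_2$, and let $D,E$ be evaluated at $(x_1,x_2)$. Set

$$F=\sum_{i\ge3}f_i,\qquad d=D_n-D=f_t-f_0-F,\qquad\eta=d/D .$$

Since $f$ is superadditive and $D(\cdot,\cdot)$ increases in each variable, $d\ge D(x_0,x_3)\ge D(x_1,x_3)$. Lemma 3 then gives $w_1w_2\le3.7D$ and $w_1w_3\le3.7d$.

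Suppose, for a contradiction, that $\lambda_1\lambda_2\ge2(D+d)$. Since $\lambda_1\lambda_2\le w_1w_2$, we get $\eta\le0.85$, and

$$\frac{w_3}{\lambda_2}\le\frac{w_1w_3}{\lambda_1\lambda_2}\le\frac{1.85\,\eta}{1+\eta}<1. \tag{C.3}$$

In particular, $w_3<\lambda_2\le\lambda_1<w_0<w_t$. Define

$$f_*=f_t+F\,\frac{w_0-\lambda_2}{\lambda_2-w_3},\qquad\delta=f_*-f_0=d+F\,\frac{w_0-w_3}{\lambda_2-w_3}.$$

Convexity of $f$ gives $F\le(t-x_0)w_3$ and $d\ge(t-x_0)(w_0-w_3)$. Thus $F(w_0-w_3)\le w_3d$, and

$$\frac d\delta\ge1-\frac{w_3}{\lambda_2}. \tag{C.4}$$

For $\lambda\in[\lambda_2,\lambda_1]$, we have

$$\frac{f_t}{w_t-\lambda}+\sum_{i\ge3}\frac{f_i}{\lambda-w_i}\le\frac{f_*}{w_0-\lambda}.$$

Applying the Cauchy–Schwarz inequality to $\xi_1+\xi_2=\sum_i\xi_i-\sum_{i\ge3}\xi_i$, we deduce

$$\frac{w_0-\lambda}{f_*}(\xi_1+\xi_2)^2\le\frac{w_t-\lambda}{f_t}\Big(\sum_i\xi_i\Big)^2+\sum_{i\ge3}\frac{\lambda-w_i}{f_i}\,\xi_i^2 .$$

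By (C.2), this means that $(b-\lambda g)(\xi)\le(b_*-\lambda g_*)(\xi_1,\xi_2)$, where

$$g_*=\frac{\xi_1^2}{f_1}+\frac{\xi_2^2}{f_2}-\frac{(\xi_1+\xi_2)^2}{f_*},\qquad b_*=\frac{\xi_1^2}{h_1}+\frac{\xi_2^2}{h_2}-\frac{w_0(\xi_1+\xi_2)^2}{f_*}.$$

The form $g_*$ is positive definite because $f_*>f_1+f_2$.

For $l=1,2$, the form $b-\lambda_lg$ is nonnegative on some subspace of dimension $l$. By (C.2), it is negative definite on $\{\xi_1=\xi_2=0\}$, so that subspace projects injectively to the $(\xi_1,\xi_2)$-plane. Hence the $l$-th largest eigenvalue of $b_*$ relative to $g_*$ is at least $\lambda_l$. Using Theorem 1, in the form $w_1w_2w_0E<2D^2$, and Lemma 3, we get

$$2(D+d)\le\lambda_1\lambda_2\le\frac{\det b_*}{\det g_*}=\frac{w_1w_2(w_0E+\delta)}{D+\delta}<\frac{2D^2+3.7D\delta}{D+\delta}.$$

This rearranges to $\eta+d/\delta<0.85$. By (C.3) and (C.4),

$$\eta+1-\frac{1.85\,\eta}{1+\eta}<0.85,\qquad\text{that is,}\qquad\eta^2-0.7\eta+0.15<0 .$$

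This is impossible, since the discriminant is negative. Therefore $K(\Pi)>-1/2$ for every plane $\Pi$.

### C.4 Optimality

Let $\Pi$ be spanned by the first two coordinate vectors. By (C.1), $K(\Pi)\to K(x_1,x_2)$ as $x_3,\dots,x_n\to0$. By Theorem 1, the sectional curvatures of $\mathcal D_n$ therefore come arbitrarily close to both $-1/2$ and $0$. They form an interval, because the bundle of tangent planes is connected. This interval is thus $(-1/2,0)$. ∎
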